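\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\CV}{CV}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\title{The Cost of Selecting a Full-Data Estimator\\ of Bounded Poisson or Normal Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brown, Greenshtein and Ritov tune an estimator of $n$ Poisson means by
comparing candidates on thinned counts and applying the winner to the
full counts. We ask how well any such choice can be made. The loss is
total squared error, the means and the values of the $M$ candidates lie
in $[0,1]^n$, and the candidates are otherwise arbitrary. In the worst
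case, the risk of the best selection rule exceeds that of the best
candidate by $\min\{n,n^{3/4}\sqrt{\log M}\}$, up to a power of $\log n$.
This holds in the Poisson model and in the normal model with unit
variance. Thus two candidates can cost almost $n^{3/4}$, whereas two fixed
vectors cost order $\sqrt n$. In the Poisson model the thinning rule
itself can lose order $n$. A version that restores the counts one at a
time attains the optimal order up to a power of $\log n$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $Y_1,\dots,Y_n$ be independent, with $Y_i\sim Po(\lambda_i)$ (the
Poisson model) or $Y_i\sim N(\lambda_i,1)$ (the normal model), where
$\lambda\in[0,1]^n$ is unknown. An estimator $\delta$ has risk
\[
R(\lambda,\delta)=E_\lambda\|\delta(Y)-\lambda\|^2 .
\]
We are given $M\ge2$ \emph{candidates} $\delta_1,\dots,\delta_M$, which
are measurable functions of $Y$ with values in $[0,1]^n$. A
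\emph{selection rule} picks an index $\hat h$ from the data, possibly at
random, and reports $\delta_{\hat h}(Y)$. Our subject is the \emph{cost of
selection}
\begin{equation}\label{eq:S}
S(n,M)=\sup_{\delta_1,\dots,\delta_M}\ \inf_{\hat h}\
\sup_{\lambda\in[0,1]^n}
\Bigl\{R(\lambda,\delta_{\hat h})-\min_hR(\lambda,\delta_h)\Bigr\}.
\end{equation}
The rule may be tailored to the candidates and may evaluate them at any
input.

The question comes from Brown, Greenshtein and Ritov (2013), BGR below.
They smooth Robbins' empirical Bayes estimator and need to choose the
amount of smoothing. Their regret bound for Robbins' estimator is now
known to have the minimax order; see Polyanskiy and Wu (2021), and Brick
et al.\ (2026) for fixed means. We are concerned with their method of
choice, which they offer as a general tool. Draw $U_i\sim B(Y_i,p)$, put
$V=Y-U$, and minimize
\begin{equation}\label{eq:cv}
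\CV(h)=\frac1n\Bigl\|\delta_h(U)-\frac p{1-p}V\Bigr\|^2,
\end{equation}
or its average over repeated draws. BGR show that when
$(1-p)n/M\to\infty$ this criterion consistently compares the losses of the
vectors $\delta_h(U)$. The argument uses nothing about the candidates
except boundedness. They then recommend letting $p\to1$ and applying the
winner to $Y$. That last step can fail.

\medskip
\noindent{\bf Example 1:} Let $\lambda=\one$, $p\ge3/4$ and $d=(1-p)n$,
and write $|y|=\sum y_i$. Let $\chi(y)\in\{0,1\}$ be the parity of
$\lfloor |y|/d+x\rfloor$. If $x$ is uniform on $[0,1)$, then
$P(\chi(U)=\chi(Y))\le E\bigl||V|/d-1\bigr|\le d^{-1/2}$. Fix an $x$ for
which the probability is at most $d^{-1/2}$. For $h=0,1$ let
$\delta_h(y)=\one$ if $\chi(y)=h$, and $\delta_h(y)=0$ otherwise. The two
risks add up to $n$. The difference $\CV(\chi(Y))-\CV(1-\chi(Y))$ equals
$\pm(2p|V|/d-1)$, with the plus sign when $\chi(U)\ne\chi(Y)$. It is
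therefore within $4d^{-1/2}$ of $2p-1\ge1/2$ in $L_1$, and so is any
average over draws. Hence, with probability at least $1-8d^{-1/2}$,
cross-validation picks the candidate that equals $0$ at $Y$. Its excess
risk is at least $n(1/2-8d^{-1/2})$.
\medskip

One might hope that a better criterion would bring the cost down to the
level known for simpler candidates. In the normal model, selection among
fixed vectors costs order $\sqrt{n\log M}$; see Rigollet and Tsybakov
(2012). Affine candidates are treated by Bellec (2018), who recalls a
lower bound of order $\sqrt n$ for choosing between two projections; see
also Peng (2026). For a fixed number of candidates with bounded Lipschitz
constants, Theorem 3.1 of Bellec and Zhang (2021) implies that minimizing
Stein's unbiased risk estimate costs $O(\sqrt n)$. Baraud, Giraud and Huet
(2014) allow arbitrary candidates, but their bound also pays for
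approximating each candidate by a linear space. Validation by added
randomness appears in Nemirovski (2000), and has been developed by Neufeld
et al.\ (2024) and Chattopadhyay, Liu and Panigrahi (2026), among others.
We know of no published lower bound for \eqref{eq:S} of larger order than
$\sqrt{n\log M}$.

We show that this hope cannot be met. In both models, for large $n$ and
all $M\ge2$,
\[
S(n,M)=\min\bigl\{n,\ n^{3/4}\sqrt{\log M}\bigr\}
\quad\text{up to a power of }\log n .
\]
The main work is the lower bound. It is a worst-case statement, and the
candidates that produce it are built for the purpose.

Section~\ref{sec:priors} reduces the problem to one about posterior means.
Section~\ref{sec:construct} constructs, in three steps, a hard prior for
normal observations. Section~\ref{sec:transform} carries it to bounded
normal and Poisson means. Section~\ref{sec:cv} gives a cross-validation
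rule for the Poisson model with nearly optimal cost. The main theorem is
stated and proved in Section~\ref{sec:main}. Throughout, $c$ and $C$ are
positive absolute constants that may change from line to line.

\section{Labelled priors}
\label{sec:priors}

A \emph{labelled prior} is a distribution of a pair
$(\Lambda,H)\in[0,1]^n\times\{1,\dots,M\}$. Given the pair, $Y$ is drawn
with mean $\Lambda$. Put
\[
m(y)=E(\Lambda\mid Y=y),\qquad m_h(y)=E(\Lambda\mid Y=y,H=h),\qquad
\Delta=m_H(Y)-m(Y).
\]
Thus $\Delta$ is the change in the posterior mean when the label is
revealed, and $E(\Delta\mid Y)=0$.

\begin{lemma}\label{lem:reduce}
In both models the following hold.
\begin{enumerate}
\item[(i)] $S(n,M)\ge\frac14E\|\Delta\|_1$ for every labelled prior with
$\Lambda\in[\frac18,\frac78]^n$.
\item[(ii)] $S(n,M)\le\sup E\|\Delta\|_1$, the supremum being over
finitely supported labelled priors with $\Lambda\in(0,1]^n$.
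\end{enumerate}
\end{lemma}

\begin{proof}
Expanding the squares around $m(Y)$ gives, for any selection rule,
\begin{equation}\label{eq:expand}
E\|\delta_{\hat h}-\Lambda\|^2-E\|\delta_H-\Lambda\|^2
=E\|\delta_{\hat h}-m\|^2-E\|\delta_H-m\|^2
+2E\langle\delta_H-m,\Delta\rangle .
\end{equation}
The left side is at most the inner supremum in \eqref{eq:S}.

For (i), take $\delta_h=m+\frac18\sign(m_h-m)$, coordinatewise, with
$\sign0=1$. These candidates lie in $[0,1]^n$ and are all equally far from
$m$. So \eqref{eq:expand} equals $\frac14E\|\Delta\|_1$ for every rule.

For (ii) we use the minimax theorem of Fan (1953): $\min\sup=\sup\min$ for
a function that is convex and lower semicontinuous on a compact convex set
in its first argument, and concave on a convex set in its second. A
selection rule is a measurable map into the probability simplex. These maps
form a weak$^*$ compact convex set, on which each risk is affine and
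continuous. Risks are also continuous in $\lambda$, so $(0,1]^n$ may
replace $[0,1]^n$. It is therefore enough to bound \eqref{eq:expand} for
each finitely supported labelled prior, with a rule that may depend on the
prior. Select the candidate nearest to $m(Y)$. Then \eqref{eq:expand} is at
most
\[
2E\langle\delta_H-m,\Delta\rangle
=2E\langle\delta_H-\tfrac12\one,\Delta\rangle\le E\|\Delta\|_1 .\qedhere
\]
\end{proof}

\section{Constructing a hard normal prior}
\label{sec:construct}

In this section the mean is a vector $X\in\{-1,1\}^N$ carrying a label
$H$. We observe $Z\sim N(X,I_N)$ and write
\[
D=E(X\mid Z,H)-E(X\mid Z).
\]

\begin{proposition}\label{prop:prior}
For all large $N$ and all $M\ge2$ there is a distribution of $(X,H)$ on
$\{-1,1\}^N\times\{1,\dots,M\}$ such that
\[
E\|D\|\ge(\log N)^{-C}\min\bigl\{\sqrt N,\ N^{1/4}\sqrt{\log M}\bigr\}.
\]
\end{proposition}

The proof has three steps. The first composes priors, the second iterates
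the composition for two labels, and the third passes to $M$ labels.

\subsection{Step 1}

A \emph{block} is a distribution of $(X,H)$ in which $H$ is a fair sign.
Its \emph{length} is the dimension of $X$. Put
\[
t(z)=E(H\mid Z=z)\in(-1,1),\qquad \Gamma(z)=\cov(X,H\mid Z=z).
\]
Given $H=b$, the density of $Z$ relative to its marginal law is $1+bt(z)$.
Every function of a sign is affine, so
\begin{equation}\label{eq:affine}
D=\frac{H-t(Z)}{1-t(Z)^2}\,\Gamma(Z),\qquad E\|D\|=E\|\Gamma(Z)\| .
\end{equation}

Take a table of signs $(b_{rj})$ with $k$ columns. Row $r$ has a label
$h_r$, and each label is given to exactly $Q$ rows. Draw a row $J$
uniformly and set $H'=h_J$. Then draw $(X_j,Z_j)$, $j=1,\dots,k$,
independently from the block conditioned on $H=b_{Jj}$. This defines a
\emph{composed} prior for $X'=(X_1,\dots,X_k)$ and $H'$, with observation
$Z'=(Z_1,\dots,Z_k)$. With labels $\pm1$ it is again a block. Let $D'_j$
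and $\Gamma'_j$ be the parts of its $D$ and $\Gamma$ that belong to $X_j$.

Fix a column $j$, and write $t_i=t(Z_i)$ and $B=b_{Jj}$. The posterior of
$J$ given $Z_{-j}=(Z_i)_{i\ne j}$ is
\[
w_r=\frac{L_r}{\sum_{r'}L_{r'}},\qquad L_r=\prod_{i\ne j}(1+b_{ri}t_i).
\]
Let $\tilde w$ be $w$ conditioned on the rows with label $H'$. Put
$\bar b=\sum w_rb_{rj}$ and $\tilde b=\sum\tilde w_rb_{rj}$. Observing
$Z_j$ as well multiplies the weights by $1+b_{rj}t_j$. Therefore
\[
E(B\mid Z',H')-E(B\mid Z')
=\frac{\tilde b+t_j}{1+\tilde bt_j}-\frac{\bar b+t_j}{1+\bar bt_j}
=\frac{(1-t_j^2)(\tilde b-\bar b)}{(1+\tilde bt_j)(1+\bar bt_j)} .
\]
For labels $\pm1$, with $\bar h=\sum w_rh_r$, the same reweighting gives
\[
\cov(B,H'\mid Z')=\frac{(1-t_j^2)\,\gamma_j}{(1+\bar bt_j)^2},\qquad
\gamma_j=\cov(B,H'\mid Z_{-j})=\sum_rw_r(h_r-\bar h)b_{rj}.
\]
By \eqref{eq:affine}, $E(X_j\mid Z',J)$ is a function of $Z_j$ plus
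$B\,\Gamma(Z_j)/(1-t_j^2)$. The factors $1-t_j^2$ cancel, and we get
\begin{equation}\label{eq:chain}
\|D'_j\|\ge\tfrac14|\tilde b-\bar b|\,\|\Gamma(Z_j)\|,\qquad
\|\Gamma'_j\|\ge\tfrac14|\gamma_j|\,\|\Gamma(Z_j)\| .
\end{equation}

Now fill the table with independent fair signs. Posteriors are still
computed with the table known, so a lower bound on an average over tables
holds for some fixed table. By symmetry we may condition on $J=1$, and take
rows $1,\dots,Q$ to have the label $1$. The pairs $(b_{1i},Z_i)$ are then
independent copies of $(H,Z)$, independent of the other rows. We record
three facts.

\begin{enumerate}
\item[(a)] Let the numbers $x_r$ depend only on $Z_{-j}$ and the columns
other than $j$. They are independent of $Z_j$. Averaging
$(\sum_rx_rb_{rj})^2$ over the signs $b_{rj}$, $r\ge2$, gives
$\sum_rx_r^2\ge x_1^2$.

\item[(b)] The law of $Z_{-j}$ and the table has density $L_1$ relative to
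the law $P_0$ that makes them independent. Under $P_0$ the $L_r$ are
i.i.d.\ given $Z_{-j}$. Hence, given $Z_{-j}$ and the first row,
$L_2,L_3,\dots$ are i.i.d.\ with mean one, and
\[
E\bigl(L_21\{L_2\le x\}\mid Z_{-j}\bigr)=F(x):=P(L_1\le x\mid Z_{-j}).
\]
In particular $P(L_1\le x)\le x$. For the average $\bar L$ over all rows,
exchangeability under $P_0$ gives
$P(\bar L\le x)=E_0\bar L1\{\bar L\le x\}\le x$.

\item[(c)] Since $x\log^2x\le1$ on $(0,2]$, we have
$E\log^2(1+Ht(Z))\le1$. With $\kappa=E\log L_1$, Chebyshev's inequality
gives $P(|\log L_1-\kappa|>4\sqrt k)\le1/16$.
\end{enumerate}

\subsection{Step 2}

Fix a target $\rho\ge1$. The \emph{strength} of a block is
$E\min\{\|\Gamma(Z)\|^2/\rho^2,\,1\}$. One composition replaces the
strength by its square root, up to a constant.

\begin{lemma}\label{lem:amp}
There is an absolute constant $c_0>0$ with the following property. If a
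block has strength at least $\epsilon\in(0,1]$, then some composition with
$k=\lceil1/\epsilon\rceil$ columns is a block of strength at least
$c_0\sqrt\epsilon$.
\end{lemma}

\begin{proof}
We use $2Q$ rows and labels $\pm1$, with $Q$ chosen below. Let $v_i$ be
$\min\{\|\Gamma(Z_i)\|^2/\rho^2,1\}$, multiplied by a constant at most one
so that $Ev_i=\epsilon$. Put $x=\sum_j\gamma_j^2v_j$. By \eqref{eq:chain},
$\|\Gamma'\|^2/\rho^2\ge x/16$. Since $|\gamma_i|\le1$, we have
$\max\{x,1\}\le1+\sum_{i\ne j}v_i$ for every $j$. Also
$\min\{x,1\}=x/\max\{x,1\}$. So the strength of the composition, averaged
over tables, is at least
\begin{equation}\label{eq:strength}
\frac1{16}\sum_{j=1}^kE\frac{\gamma_j^2v_j}{1+\sum_{i\ne j}v_i}
\ \ge\ \frac{k\epsilon}{16}\,
E\frac{w_1^2(1-\bar h)^2}{1+\sum_{i\ne j}v_i}.
\end{equation}
Here we used (a), and on the right $j$ is any fixed column. Note that
$1-\bar h=2\sum_{r>Q}w_r$. We thus need the true row and the false label to
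have substantial weight at the same time.

Let $A$ be the event that
\[
|\log L_1-\kappa|\le4\sqrt k,\qquad L_1\ge\tfrac1{16},\qquad
\sum_{i\ne j}v_i\le8,\qquad F(L_1)\ge\tfrac12 .
\]
The four conditions fail with probabilities at most $\frac1{16}$,
$\frac1{16}$, $\frac18$ and $\frac12$. For the third we used
$(k-1)\epsilon\le1$. Hence $P(A)\ge\frac14$. Let $Q^*$ be the smallest of
$1,2,4,\dots$ that is at least $L_1$. On $A$ it takes at most $14\sqrt k$
values, and $Q^*/16\le L_1\le Q^*$. Both $A$ and $Q^*$ are determined by
$Z_{-j}$ and the first row, whose law does not involve $Q$. We may
therefore choose $Q$ so that
\[
P(A,\ Q^*=Q)\ge\frac1{56\sqrt k}.
\]

Condition on $Z_{-j}$ and the first row, within this event. By (b), the
variable
\[
W=Q^{-1}\sum_{r>Q}L_r1\{L_r\le Q\}
\]
has mean $F(Q)\ge F(L_1)\ge\frac12$ and variance at most $F(Q)$. The
Paley--Zygmund inequality gives $P(W\ge\frac14)\ge\frac1{12}$. Markov's
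inequality gives $P(\sum_{r\ge2}L_r>48Q)\le\frac1{24}$. So with conditional
probability at least $\frac1{24}$ we have $W\ge\frac14$ and
$\sum_rL_r\le49Q$, and then
\[
w_1\ge\frac1{784},\qquad \sum_{r>Q}w_r\ge\frac1{196}.
\]
Consequently \eqref{eq:strength} is at least
$c\sqrt k\,\epsilon\ge c\sqrt\epsilon$.
\end{proof}

Start from the block $X=H$ of length one. There $\Gamma=1-\tanh^2Z$, so
after decreasing $c_0$ its strength is at least $c_0^2\rho^{-2}$. Put
$\epsilon_l=c_0^2\rho^{-2/2^l}$, so that
$\epsilon_{l+1}=c_0\sqrt{\epsilon_l}$. After $l$ applications of
Lemma~\ref{lem:amp} the strength is at least $\epsilon_l$ and the length is
at most
\[
\prod_{i=0}^{l-1}\frac2{\epsilon_i}\le(2/c_0^2)^l\rho^4 .
\]
If $\rho^2\le N$, then $l=\lceil\log_2\log N\rceil$ gives
$\epsilon_l\ge c_0^2/e$. Recall that $\min\{x^2,1\}\le x$ for $x\ge0$. We
have shown that, for large $N$ and $1\le\rho^2\le N$, there is a block with
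\begin{equation}\label{eq:block}
\text{length}\le(\log N)^{C_0}\rho^4,\qquad E\|\Gamma(Z)\|\ge c\rho,
\end{equation}
where $C_0$ is an absolute constant.

\subsection{Step 3}

Write $\ell=(\log N)^{C_0}$. A prior of length less than $N$ can be padded
with coordinates equal to $1$, which does not change $\|D\|$. If
$\log M<17$, the block \eqref{eq:block} with $\rho^4=N/\ell$ proves
Proposition~\ref{prop:prior}, by \eqref{eq:affine}.

Otherwise let $k=\lfloor\min\{(\log M/17)^2,N/\ell\}\rfloor$ and
$\rho^4=N/(k\ell)$. Compose the block \eqref{eq:block} with $k$ columns,
$M$ labels and $Q=\lceil e^{\kappa-8\sqrt k}\rceil$ rows per label. By (b),
(c) and Markov's inequality, with probability at least $13/16$,
\[
|\log L_1-\kappa|\le4\sqrt k,\qquad
\sum_{r=2}^QL_r\le16e^{\kappa-8\sqrt k},\qquad
\sum_{r=1}^{MQ}L_r\ge\frac{MQ}{16}.
\]
On this event $\tilde w_1\ge\frac12$ and
$w_1\le16e^{12\sqrt k}/M\le\frac14$. Now
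$|\tilde b-\bar b|\ge\frac12(\tilde b-\bar b)^2$. So \eqref{eq:chain} and
(a), with $x_r=\tilde w_r-w_r$, give
\[
E\|D'_j\|\ge\tfrac18E(\tilde w_1-w_1)^2\;E\|\Gamma(Z)\|\ge c\rho .
\]
Hence
\[
E\|D'\|\ge k^{-1/2}\sum_{j=1}^kE\|D'_j\|\ge c\sqrt k\,\rho
=c\,(kN/\ell)^{1/4},
\]
which proves Proposition~\ref{prop:prior}. \qed

\subsection{Discussion}

A single table is a random code. Its decoding threshold has width of order
$\sqrt k$ on the scale of $\log Q$, as in Strassen (1962). One extra bit
can therefore move the posterior mean a long way, but only with probability
of order $k^{-1/2}$. Such a rare event contributes much to $E\|D\|^2$ and
little to $E\|D\|$, and selection depends on the first moment.
Lemma~\ref{lem:amp} makes the event common. Among $1/\epsilon$ blocks one
is typically sensitive to its label, and the outer table ties that label to
the new one with probability of order $\sqrt\epsilon$. The lengths multiply
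as $\rho^2\cdot\rho\cdot\rho^{1/2}\cdots=\rho^4$.

Since $\Gamma=\nabla t$, the outcome is a posterior probability whose
gradient has length nearly $N^{1/4}$ with probability bounded away from
zero. The model for this is Talagrand's (1996) monotone Boolean function
with typically $\sqrt N$ pivotal coordinates, and Nazarov's (2003) convex
set of Gaussian perimeter of order $N^{1/4}$. The additional requirement
here is that the function be a posterior. Amplification by repeated random
composition goes back at least to Valiant (1984). Leaving out one column is
the extrinsic information device of coding theory; see Richardson and
Urbanke (2008).

\section{Transforming the prior to bounded means}
\label{sec:transform}

Lemma~\ref{lem:reduce} calls for the $\ell_1$ norm, while the vector $D$
above may be sparse. A random rotation spreads it out. Poisson observations
cannot be rotated, so we first use the prior to make them very nearly
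normal. The tool is an Edgeworth-type correction of the mixing density. Let
$\varphi_s$ denote the $N(0,s^2)$ density.

\begin{lemma}\label{lem:mix}
Let $\mu$ be large and $s^2=2\mu$. For each $a\in[\mu/2,3\mu/2]$ there is a
distribution $\nu_a$ on $[\mu/4,7\mu/4]$, measurable in $a$, whose Poisson
mixture $g_a$ satisfies
\[
\sum_{y\in\mathbb Z}|g_a(y)-\varphi_s(y-a)|\le Ce^{-c\mu^{1/3}} .
\]
\end{lemma}

\begin{proof}
Put $\sigma^2=s^2-a\in[\mu/2,3\mu/2]$, and define real numbers $d_j$ by
\begin{equation}\label{eq:taylor}
\exp\Bigl\{a\log(1+z)+\frac{s^2}2\log^2(1+z)\Bigr\}
=e^{az+\sigma^2z^2/2}\sum_{j\ge0}d_jz^j .
\end{equation}
The two exponents differ by $O(\mu|z|^3)$ for $|z|\le\frac12$. So $d_0=1$,
and Cauchy's estimate on $|z|=\mu^{-1/3}$ gives $|d_j|\le C\mu^{j/3}$.

Let $T=\beta\mu^{1/6}$, with $\beta$ a small absolute constant. Let
$G\sim N(0,1)$, let $\mathrm{He}_j(x)=E(x+iG)^j$ be the Hermite
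polynomials, and put
\[
P(x)=\sum_{j\le T^2}d_j\sigma^{-j}\mathrm{He}_j(x).
\]
For $j\le T^2$ and $|x|\le T$ we have
$|\mathrm{He}_j(x)|\le(|x|+\sqrt j)^j\le(2T)^j$. Also
$E\,\mathrm{He}_j(G)^2=j!\le T^{2j}$. So the $j$th term is at most
$C(3\beta)^j$, both on $[-T,T]$ and in $L_2$. For small $\beta$ it follows
that $P\ge\frac12$ on $[-T,T]$ and that $EP(G)^2\le4$. Let $\nu_a$ be the
law of $a+\sigma x$, where $x$ has density proportional to $P\varphi_1$ on
$[-T,T]$. Its support is as required, because $\sigma T=o(\mu)$.

The characteristic function of $g_a$ at $\theta$ is
$\int e^{z\lambda}\nu_a(d\lambda)$, with $z=e^{i\theta}-1$. Without the
restriction to $[-T,T]$ we have the identity
\[
E\bigl(P(G)e^{z(a+\sigma G)}\bigr)
=e^{az+\sigma^2z^2/2}\sum_{j\le T^2}d_jz^j .
\]
Suppose $|\theta|\le\beta\mu^{-1/3}$. Then $z$ and $z^2$ have nonpositive
real parts, and $|d_jz^j|\le C\beta^j$. By \eqref{eq:taylor} the right side
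is $e^{ia\theta-s^2\theta^2/2}+O(e^{-T^2})$. Moreover
$|e^{z(a+\sigma x)}|\le e^{|x|}$. By the Cauchy--Schwarz inequality,
restricting to $|G|\le T$ changes the left side by $O(e^{-cT^2})$. The case
$\theta=0$ shows that the normalizing constant is $1+O(e^{-cT^2})$. Thus
\[
\int e^{z\lambda}\nu_a(d\lambda)
=e^{ia\theta-s^2\theta^2/2}+O(e^{-c\mu^{1/3}}).
\]
This also holds for $\beta\mu^{-1/3}\le|\theta|\le\pi$. There both sides
are $O(e^{-c\mu^{1/3}})$, since
$|e^{z\lambda}|\le e^{-\mu(1-\cos\theta)/4}$. Fourier inversion now bounds
each term of the sum in the lemma by $Ce^{-c\mu^{1/3}}$. Outside
$0\le y\le3\mu$, both sequences have total mass $O(e^{-c\mu})$.
\end{proof}

We also need to know that small errors are harmless. For random variables
$W,H,V$ with $V$ real, put
\[
\cD(V)=E\bigl|E(V\mid W,H)-E(V\mid W)\bigr| .
\]
This quantity is stable in two senses. First,
$|\cD(V)-\cD(V')|\le2E|V-V'|$. Second, if $|V|\le K$, then replacing the
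joint law $P$ by a law $P'$ changes $\cD(V)$ by at most $CK\|P-P'\|_1$. To
see this, let $|\phi|\le1$. The variable $\phi(W)(V-E'(V\mid W))$ is
bounded by $2K$ and has mean zero under $P'$. Maximizing its mean under $P$
over $\phi$ gives
\[
E|E(V\mid W)-E'(V\mid W)|\le2K\|P-P'\|_1 .
\]
The same holds with $(W,H)$ in place of $W$, and the claim follows.

\begin{proposition}\label{prop:transfer}
In both models, for all large $n$ and all $M\ge2$, there is a labelled
prior with $\Lambda\in[\frac18,\frac78]^n$ and
\[
E\|\Delta\|_1\ge(\log n)^{-C}\min\bigl\{n,\ n^{3/4}\sqrt{\log M}\bigr\}.
\]
\end{proposition}

\begin{proof}
Let $\mu=\lceil\log^7n\rceil$, $s^2=2\mu$ and
$N=\lfloor n/(2\mu)\rfloor$. Form $N$ groups of $2\mu$ coordinates. The
means will be constant within each group, so the group totals are
sufficient. Any remaining means equal $\frac12$. Call a quantity
\emph{negligible} if it is $O(n^{-r})$ for every $r$, uniformly in $M$.

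Take $(X,H,Z)$ and $D$ from Proposition~\ref{prop:prior}. It suffices to
find a prior with
\begin{equation}\label{eq:goal}
E\|\Delta\|_1\ge c\,\frac{\sqrt n}{\log n}\,E\|D\|-\text{negligible}.
\end{equation}
Let $O$ be an independent, uniformly distributed orthogonal $N\times N$
matrix with rows $o_i$, and let $\xi=OX$. Each $\xi_i$ is a coordinate of a
uniform point on the sphere of radius $\sqrt N$. So $E\xi_i^2=1$ and
$Ee^{x\xi_i}\le e^{x^2/2}$. Our prior will depend on $O$ and, in the
Poisson case, on a random shift $\omega$. We treat these as observed and
prove \eqref{eq:goal} on average over them. It then holds for some fixed
values.

\medskip\noindent\emph{The normal model.}
Give group $i$ the mean $\frac12+\xi_i/s$, truncated to
$[\frac18,\frac78]$. Truncation occurs with negligible probability. Without
it, the centered and scaled group totals are distributed as $OZ$. By the
stability of $\cD$, up to a negligible term,
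\[
E\|\Delta\|_1=s\,E\|OD\|_1\ge c\,s\sqrt N\,E\|D\| .
\]
Since $s\sqrt N\ge c\sqrt n$, this gives \eqref{eq:goal}.

\medskip\noindent\emph{The Poisson model.}
Let $\omega_1,\dots,\omega_N$ be uniform on $[0,1)$, independent of each
other and of everything above. Put $a_i=\mu+s\xi_i-\omega_i$. Draw
$\Theta_i\sim\nu_{a_i}$ independently. If $a_i\notin[\mu/2,3\mu/2]$, which
has negligible probability, set $\Theta_i=\mu$ instead. Give group $i$ the
mean $\Theta_i/(2\mu)\in[\frac18,\frac78]$. Its total $T_i$ is then
$Po(\Theta_i)$. Put
\[
\zeta_i=(T_i+\omega_i-\mu)/s,\qquad W=(O,\zeta).
\]
Knowing $W$ is the same as knowing $(O,\omega,T)$. Hence
$E\|\Delta\|_1=\sum_i\cD(\Theta_i)$.

Given $(X,H,O)$, the density of $T_i+\omega_i$ at $y+u$, for
$y\in\mathbb Z$ and $u\in[0,1)$, is $g_{\mu+s\xi_i-u}(y)$, provided
$|\xi_i|\le\log n$. By Lemma~\ref{lem:mix} this is within negligible $L_1$
distance of $\varphi_s(y+u-\mu-s\xi_i)$. Therefore
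\begin{equation}\label{eq:tv}
(X,H,O,\zeta)\ \text{ and }\ (X,H,O,OZ)\
\text{ are at negligible total variation distance.}
\end{equation}

Let $A_i$ be the event $|\xi_i|,|\zeta_i|\le\log n$. Its complement has
negligible probability. On $A_i$, Robbins' formula gives
\[
E(\Theta_i\mid X,H,W)=(T_i+1)\frac{g_{a_i}(T_i+1)}{g_{a_i}(T_i)} .
\]
Here $T_i-a_i=s(\zeta_i-\xi_i)$, so
$\varphi_s(T_i-a_i)\ge e^{-2\log^2n}/(3s)$. The error in
Lemma~\ref{lem:mix} is $O(e^{-c\log^{7/3}n})$. Replacing $g_{a_i}$ by the
normal density therefore changes the last display negligibly, and turns it
into
\[
\psi(\zeta_i)\,e^{\xi_i/s},\qquad
\psi(x)=(\lfloor\mu+sx\rfloor+1)\,e^{-x/s-1/(2s^2)} .
\]
For $|x|\le\log n$ we have $\mu/2\le\psi(x)\le2\mu$.

Replacing $\Theta_i$ by $E(\Theta_i\mid X,H,W)$ does not change $\cD$. By
stability, $\cD(\Theta_i)$ differs negligibly from
$\cD(\psi(\zeta_i)e^{\xi_i/s}1_{A_i})$. By \eqref{eq:tv} we may compute the
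latter with $\zeta=OZ$, and we do so from now on. The factor
$\psi(\zeta_i)$ is a function of $W$. Taking it out, and then dropping the
indicator, we get
\begin{equation}\label{eq:exp}
\cD(\Theta_i)\ge\frac\mu2\,\cD(e^{\xi_i/s})-\text{negligible}.
\end{equation}

Let $\pi$ be the posterior law of $X$ given $(Z,H)$ minus its posterior law
given $Z$. Then $\int x\,\pi(dx)=D$, the row $o_i$ is independent of $\pi$,
and
\[
\cD(e^{\xi_i/s})=E|f(o_i)|,\qquad
f(o)=\int e^{\langle o,x\rangle/s}\,\pi(dx).
\]
Every $x$ in the support has $\|x\|^2=N$. By rotational symmetry,
$E(o_ie^{\langle o_i,x\rangle/s})=\alpha x$ with the same number $\alpha$
for all such $x$. Taking the inner product with $x$ shows that
$\alpha N=E(\xi_i\sinh(\xi_i/s))\ge1/s$. So, when $D\ne0$, the variable
$\eta=\sqrt N\langle o_i,D\rangle/\|D\|$ satisfies
\[
E\bigl(\eta f(o_i)\mid\pi\bigr)=\alpha\sqrt N\,\|D\|
\ge\frac{\|D\|}{s\sqrt N}.
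\]
Given $\pi$, the variable $\eta$ has the law of $\xi_i$, and $f(o_i)$ has a
bounded second moment. The contribution of $|\eta|>\log n$ is thus
negligible, and
\[
E|f(o_i)|\ge\frac{E\|D\|}{s\sqrt N\log n}-\text{negligible}.
\]
Insert this in \eqref{eq:exp} and sum over $i$. The main term is
$s\sqrt N\,E\|D\|/(4\log n)$, which gives \eqref{eq:goal}.
\end{proof}

\section{Choosing the candidate by cross-validation}
\label{sec:cv}

In Example 1 the criterion \eqref{eq:cv} fails because it examines the
candidates at a single level of thinning. We now give a rule for the
Poisson model that examines all levels. The counts are restored one at a
time, and each serves to validate the estimates made just before it. This
is prequential validation in the sense of Dawid (1984). The scores are
combined by the fixed-share weights of Herbster and Warmuth (1998).

Take $Y_i$ tokens marked $i$, for each $i$, and an independent $Po(n)$
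number of tokens marked $0$. List the $K$ marks in random order as
$I_1,\dots,I_K$. Let $Y^k$ count the marks $1,\dots,n$ among the first $k$
tokens, so that $Y^K=Y$. For $0\le k<K$ define the score
\[
\ell_{k,h}=\|\delta_h(Y^k)\|^2-2\min\{k,2n\}\,\delta_{h,I_{k+1}}(Y^k),
\]
where $\delta_{h,i}$ is the $i$th coordinate of $\delta_h$ and
$\delta_{h,0}=0$. Put $\alpha=1/(2\sqrt n)$, $L=\log(M/\alpha)$ and
$\eta=n^{-5/4}\sqrt L$. Starting from $w_{0,h}=1/M$, let
\[
w_{k+1,h}=(1-\alpha)\,
\frac{w_{k,h}e^{-\eta\ell_{k,h}}}{\sum_gw_{k,g}e^{-\eta\ell_{k,g}}}
+\frac\alpha M .
\]
Select $\hat h=h$ with probability $w_{K,h}$.

\begin{theorem}\label{thm:cv}
In the Poisson model, for any candidates with values in $[0,1]^n$ and any
$\lambda\in[0,1]^n$, this rule satisfies
\[
R(\lambda,\delta_{\hat h})\le\min_hR(\lambda,\delta_h)
+7\,n^{3/4}\sqrt{\log(2M\sqrt n)} .
\]
\end{theorem}

\begin{proof}
Let $\tau=n+\sum\lambda_i\in[n,2n]$. The list is distributed as the first
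$K\sim Po(\tau)$ terms of an i.i.d.\ sequence, independent of $K$, with
$P(I_k=i)=\lambda_i/\tau$ for $i\ge1$. Define scores and weights along the
whole sequence. Fix $h$, and put
\[
\bar\ell_k=\sum_gw_{k,g}\ell_{k,g},\qquad
u_k=-E\log w_{k,h}\in[0,L],\qquad p_k=P(K=k).
\]
The scores lie in $[-4n,n]$. Apply Hoeffding's lemma to the denominator of
the update, and use $-\log(1-\alpha)\le2\alpha$. This gives
\[
E(\bar\ell_k-\ell_{k,h})
\le\frac{u_k-u_{k+1}+2\alpha}\eta+\frac{25}8\eta n^2 .
\]
Since $p_{k-1}=p_kk/\tau$,
\[
\sum_kp_k(u_k-u_{k+1})=\sum_kp_ku_k(1-k/\tau)
\le L\,E(1-K/\tau)_+\le\frac L{2\sqrt n}.
\]
As $L\ge1$, we obtain
$\sum_kp_kE(\bar\ell_k-\ell_{k,h})\le5n^{3/4}\sqrt L$.

It remains to compare scores with losses. We have
\[
E(\ell_{k,g}\mid I_1,\dots,I_k)=\|\delta_g(Y^k)-\lambda\|^2-\|\lambda\|^2
+2\Bigl(1-\frac{\min\{k,2n\}}\tau\Bigr)
\langle\delta_g(Y^k),\lambda\rangle .
\]
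The last term varies with $g$ by at most $2n|1-k/\tau|$, and the weights
$w_{k,g}$ depend only on $I_1,\dots,I_k$. Hence
\[
R(\lambda,\delta_{\hat h})-R(\lambda,\delta_h)
\le5n^{3/4}\sqrt L+2nE|1-K/\tau|\le5n^{3/4}\sqrt L+2\sqrt n .\qedhere
\]
\end{proof}

\section{Asymptotics for the cost of selection}
\label{sec:main}

We can now determine the order of \eqref{eq:S} up to logarithmic factors.
The upper bound below is not constructive, but it covers both models and
avoids the $\log n$ of Theorem~\ref{thm:cv}. Its proof uses identities of
the kind that relate information to estimation error (Guo, Shamai and
Verd\'u 2005, 2008). The square-root bound on a fluctuation plays the same
role as in Aizenman, Kesten and Newman (1987).

\begin{theorem}\label{thm:main}
Consider the Poisson model or the normal model with unit variance, with
means and candidates in $[0,1]^n$. There are absolute constants $C$ and
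$n_0$ such that, for all $n\ge n_0$ and all $M\ge2$,
\[
(\log n)^{-C}\min\bigl\{n,\ n^{3/4}\sqrt{\log M}\bigr\}
\ \le\ S(n,M)\ \le\
\min\bigl\{n,\ 3n^{3/4}\sqrt{\log M}\bigr\}.
\]
\end{theorem}

\begin{proof}
The lower bound follows from Proposition~\ref{prop:transfer} and
Lemma~\ref{lem:reduce}(i). Every loss is at most $n$, so $S(n,M)\le n$.

For the other upper bound, take a labelled prior as in
Lemma~\ref{lem:reduce}(ii), and discard labels of probability zero. Let
$q_h(y)=P(H=h\mid Y=y)$ and $u_h=-\log q_h$. These last functions grow at
most linearly. For $x\ge0$,
\[
P\bigl(u_H(Y)>\log M+x\bigr)
=E\sum_hq_h(Y)1\{q_h(Y)<e^{-x}/M\}\le e^{-x}.
\]
Therefore $(Eu_H(Y)^2)^{1/2}\le\log M+\sqrt2$.

In the Poisson model, let $e_i$ be the $i$th unit vector. Robbins' formula
gives $u_h(y)-u_h(y+e_i)=\log(m_{h,i}(y)/m_i(y))$. Also
$EY_iu_H(Y)=E\Lambda_iu_H(Y+e_i)$. Since $E\Delta_i=0$,
\[
E(\Lambda_i-Y_i)u_H(Y)
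=E\Bigl(m_{H,i}\log\frac{m_{H,i}}{m_i}-m_{H,i}+m_i\Bigr)
\ge\frac12E\Delta_i^2 .
\]
The inequality holds because $(x\log x)''\ge1$ on $(0,1]$. Sum over $i$ and
note that $E\bigl(\sum_i(\Lambda_i-Y_i)\bigr)^2\le n$. The Cauchy--Schwarz
inequality gives
\begin{equation}\label{eq:second}
E\|\Delta\|^2\le2\sqrt n\,(\log M+\sqrt2).
\end{equation}

In the normal model $\nabla u_h=m-m_h$. Put $\varepsilon=Y-\Lambda$. Using
$E(\Delta\mid Y)=0$ and then Gaussian integration by parts,
\[
E\|\Delta\|^2=E\langle\Delta,\Lambda-Y\rangle
=E\langle\nabla u_H(Y),\varepsilon\rangle
=E\,u_H(Y)(\|\varepsilon\|^2-n).
\]
The variance of $\|\varepsilon\|^2$ is $2n$, so \eqref{eq:second} holds
again.

In both models, then,
$E\|\Delta\|_1\le(nE\|\Delta\|^2)^{1/2}\le3n^{3/4}\sqrt{\log M}$.
\end{proof}

\noindent{\bf Remarks:}
\begin{enumerate}
\item The exponent $3/4$ needs both features of the BGR scheme: the
candidates use the full data, and exactly one of them is reported. If any
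estimator may be reported, the minimax argument of
Lemma~\ref{lem:reduce}(ii) applies with the Bayes rule $m$. The excess risk
is then bounded by \eqref{eq:second}, which is $O(\sqrt n)$ for two
candidates.

\item The theorem also limits loss estimation. Suppose the loss
$\|\delta_h(Y)-\lambda\|^2$ of each of two candidates can be estimated with
mean absolute error at most $x$, uniformly in $\lambda$. Selecting the
smaller estimate costs at most $2x$. Hence, for large $n$, some estimator
with values in $[0,1]^n$ admits no loss estimate with worst-case error
below $n^{3/4}(\log n)^{-C}$, by thinning or by any other method.

\item The lower bound restricts guarantees that are to hold for all bounded
candidates. It does not say that cross-validation performs badly on the
smoothed Robbins estimators of BGR, where their simulations are favorable.

\item The constant $C$ given by our proof is large, mainly because a
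constant factor is lost in each of about $\log_2\log n$ compositions. We do
not know whether a logarithmic factor is really present in $S(n,M)$.
\end{enumerate}

\vspace{3ex}
\noindent{\bf\Large References}

\begin{list}{}{\setlength{\itemindent}{-1em}\setlength{\itemsep}{0.3em}}
\item Aizenman, M., Kesten, H. and Newman, C.M. (1987). Uniqueness of the
infinite cluster and continuity of connectivity functions for short and
long range percolation. {\it Comm. Math. Phys.} {\bf 111}, 505--531.
\item Baraud, Y., Giraud, C. and Huet, S. (2014). Estimator selection in
the Gaussian setting. {\it Ann. Inst. H. Poincar\'e Probab. Statist.}
{\bf 50}, 1092--1119.
\item Bellec, P.C. (2018). Optimal bounds for aggregation of affine
estimators. {\it Ann. Statist.} {\bf 46}, 30--59.
\item Bellec, P.C. and Zhang, C.-H. (2021). Second order Stein: SURE for
SURE and other applications in high-dimensional inference.
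{\it Ann. Statist.} {\bf 49}, 1864--1903. arXiv:1811.04121.
\item Brick, X., Han, Y., Mart\'inez Le\'on, U. and Shen, Y. (2026).
Poisson empirical Bayes via Stein's unbiased risk estimation.
arXiv:2612.48985.
\item Brown, L.D., Greenshtein, E. and Ritov, Y. (2013). The Poisson
compound decision problem revisited. {\it J. Amer. Statist. Assoc.}
{\bf 108}, 741--749.
\item Chattopadhyay, S., Liu, S. and Panigrahi, S. (2026). On the
optimality of antithetic randomization for cross-validation.
arXiv:2608.08089.
\item Dawid, A.P. (1984). Statistical theory: the prequential approach.
{\it J. Roy. Statist. Soc. A} {\bf 147}, 278--292.
\item Fan, K. (1953). Minimax theorems. {\it Proc. Nat. Acad. Sci.}
{\bf 39}, 42--47.
\item Guo, D., Shamai, S. and Verd\'u, S. (2005). Mutual information and
minimum mean-square error in Gaussian channels. {\it IEEE Trans. Inform.
Theory} {\bf 51}, 1261--1282.
\item Guo, D., Shamai, S. and Verd\'u, S. (2008). Mutual information and
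conditional mean estimation in Poisson channels. {\it IEEE Trans. Inform.
Theory} {\bf 54}, 1837--1849.
\item Herbster, M. and Warmuth, M.K. (1998). Tracking the best expert.
{\it Machine Learning} {\bf 32}, 151--178.
\item Nazarov, F. (2003). On the maximal perimeter of a convex set in
$\mathbb R^n$ with respect to a Gaussian measure. {\it Lecture Notes in
Math.} {\bf 1807}, 169--187.
\item Nemirovski, A. (2000). Topics in non-parametric statistics.
{\it Lecture Notes in Math.} {\bf 1738}, 85--277.
\item Neufeld, A., Dharamshi, A., Gao, L.L. and Witten, D. (2024). Data
thinning for convolution-closed distributions. {\it J. Mach. Learn. Res.}
{\bf 25}.
\item Peng, J. (2026). Optimal rates for aggregation of affine estimators.
arXiv:2609.07166.
\item Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical
Bayes and compound decision problems. arXiv:2109.03943.
\item Richardson, T. and Urbanke, R. (2008). {\it Modern Coding Theory}.
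Cambridge University Press.
\item Rigollet, P. and Tsybakov, A.B. (2012). Sparse estimation by
exponential weighting. {\it Statist. Sci.} {\bf 27}, 558--575.
\item Strassen, V. (1962). Asymptotische Absch\"atzungen in Shannons
Informationstheorie. {\it Trans. Third Prague Conf. Information Theory},
689--723.
\item Talagrand, M. (1996). How much are increasing sets positively
correlated? {\it Combinatorica} {\bf 16}, 243--258.
\item Valiant, L.G. (1984). Short monotone formulae for the majority
function. {\it J. Algorithms} {\bf 5}, 363--366.
\end{list}

\end{document}
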